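\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\tostar}{\xrightarrow{*}}
\newcommand{\toplus}{\xrightarrow{+}}
\newcommand{\gives}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\unit}{\mathbf{e}}

\title{Petri Net Reachability Graphs:\\ First-Order Undecidability by Counting Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Darondeau, Demri, Meyer and Morvan proved that first-order model checking
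on unlabelled reachability graphs of Petri nets is undecidable, even for a
fixed two-variable sentence that uses only the edge relation. Their proof
rests on the undecidability of equality of reachability sets. We give a
short proof directly from the halting problem for two-counter machines. It
uses one net, one counting argument and a sentence with two quantifiers.
Small changes to the net handle several variants of the logic, and produce
a single net whose reachability graph has an undecidable first-order theory.
\end{abstract}

\section{Introduction}

\paragraph{\em Undecidable problems for Petri nets.}
One can decide whether a Petri net reaches a given marking~\cite{Mayr}, but
one cannot compare the reachability sets of two nets. Rabin showed this for
inclusion (see~\cite{Baker}) and Hack for equality~\cite{Hack}, by reduction
from Hilbert's tenth problem. Jan\v{c}ar~\cite{Jancar} later found a simpler
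proof from counter machines; see the survey~\cite{EN}. Darondeau, Demri,
Meyer and Morvan~\cite{DDMM} showed that undecidability already arises for
local properties of one reachability graph, stripped of all labels. Their
main theorem \cite[Corollary~3.2 and Theorem~3.3]{DDMM} gives a fixed
first-order sentence, with two variables and the edge relation $\to$ as its
only predicate, whose truth in the reachability graph of a given net is
undecidable.

\paragraph{\em Motivation.}
The simplest complete proof of this theorem that we know from the literature
has two layers. In the first, Jan\v{c}ar turns a counter machine into two
nets. They record the branches taken by the machine as a binary number,
maintained by weak doubling, next to a step counter, and the correct
computation is singled out by comparing its code with those of incorrect
ones. In the second layer, \cite{DDMM} joins two nets into a third, with six
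more places and eight more transitions, so that a sentence with six
quantifiers compares their reachability sets. We show that neither the coding
of computations nor the comparison of two nets is needed.

\paragraph{\em Contributions.}
We prove the theorem of~\cite{DDMM} for the sentence
\begin{equation}\label{eq:phi}
\varphi \;:=\; \forall x\,\exists y\;\bigl(x\to y\ \vee\ (y\to x\wedge y\to y)\bigr),
\end{equation}
which says that every deadlock has a predecessor with a self-loop. From a
two-counter machine we build one net, with five kinds of transitions, whose
graph violates $\varphi$ exactly when the machine halts. The only external
result used is Minsky's theorem on counter machines. The argument comes down
to this: a computation that collects one point from every token in every
round scores more than any equally long computation that misses a token.
The construction has three further consequences.
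\begin{itemize}
\item[$\star$] The theorem of Rabin and Hack follows in a few lines
(Corollary~\ref{cor:hack}).
\item[$\star$] We recover the undecidability results of~\cite{DDMM} for
positive, forward and undirected sentences, for global model checking of modal
logic with converse, and for first-order logic with only $\toplus$ or only
$\tostar$. In each case the formula is fixed and the net is the input.
\item[$\star$] There is a fixed net for which first-order model checking is
undecidable when the sentence is the input
(Proposition~\ref{prop:fixed}). This answers a question at the end of
\cite[Section~3.1]{DDMM}, to which we know of no earlier answer.
\end{itemize}

\paragraph{\em Borrowed ideas.}
We take from Jan\v{c}ar~\cite{Jancar} the use of transitions that can fire only
when a simulation cheats, and the plan of making the correct computation reach
a marking that no cheating one reaches. Certifying zero tests by counting token
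transfers comes from lower bounds for reachability: it is the ratio technique
of Czerwi\'nski, Lasota, Lazi\'c, Leroux and Mazowiecki~\cite{CLLLM},
simplified by Lasota~\cite{Lasota} and given a quadratic form by Czerwi\'nski
and Orlikowski~\cite{CO}. Inspecting the predecessors of deadlocks, with
self-loops as markers, is the idea of~\cite{DDMM}. What we add is to let the
number of tokens serve as the clock, so that a marking determines its own best
possible score, and to compare each deadlock with a flagged copy of itself in
the same net.

\paragraph{\em Plan of the paper.}
Section~\ref{sec:prelim} fixes notation and a normal form for counter machines.
Section~\ref{sec:main} proves the theorem. The remaining results, in
Sections~\ref{sec:variants}, \ref{sec:fixed} and~\ref{sec:reach}, are not
needed for that proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Petri nets and first-order logic}
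A \emph{Petri net} $N$ has finitely many places, finitely many transitions and
an initial marking. A \emph{marking} is a multiset of places, written as a sum,
and $M(p)$ is the number of tokens of $M$ on $p$. A \emph{transition}
$A\gives B$ is a pair of markings. It is enabled at $M$ if $M\ge A$, and firing
it leads to $M-A+B$. Extra tokens never disable a transition. Firing sequences
start at the initial marking, and $\Reach(N)$ is the set of markings to which
they lead.

The \emph{reachability graph} $G(N)$ has vertex set $\Reach(N)$, with an edge
$M\to M'$ when some transition leads from $M$ to $M'$. Predecessors and
successors are always taken in this graph. A \emph{deadlock} is a reachable
marking without successors, and $M$ has a \emph{self-loop} if $M\to M$. We write
$\toplus$ and $\tostar$ for the transitive and the reflexive-transitive closure
of $\to$. For a binary relation $R$, the logic $\FO(R)$ has $R$ as its only
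predicate; in particular it has no equality. Quantifiers range over
$\Reach(N)$.

\subsection{Counter machines}\label{sec:machines}
A \emph{two-counter machine} has counters $x_1,x_2$ over $\Nat$, finitely many
states, an initial state $q_0$ and a halting state $h\ne q_0$. Each state
$q\neq h$ carries an instruction of one of two forms:
\begin{center}
``increment $x_j$ and go to $r$'',\qquad
``if $x_j=0$ go to $r$, else decrement $x_j$ and go to $r'$''.
\end{center}

\begin{theorem}[Minsky {\cite[Chapter~14]{Minsky}}]\label{thm:minsky}
It is undecidable whether a given two-counter machine halts from counter values
$(0,0)$. Moreover, there is a fixed machine $U$ for which it is undecidable,
given $m\ge1$, whether $U$ halts from $(m,0)$.
\end{theorem}

We redraw a machine as a graph on its states, adding a third counter as
padding. Edges are labelled by vectors in $\mathbb Z^3$, and each state $q$ has
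a set $Z(q)$ of counters that ought to be zero there. Let
$\unit_1,\unit_2,\unit_3$ be the unit vectors. The two forms of instruction at
$q$ become, respectively,
\[
q\xrightarrow{\ \unit_j\ }r
\qquad\text{and}\qquad
q\xrightarrow{\ \unit_3\ }\hat q\xrightarrow{\ \unit_3\ }r,\quad
q\xrightarrow{\ 2\unit_3-\unit_j\ }r',
\]
where $\hat q$ is a new state with $Z(\hat q)=\{j\}$. All other sets $Z(q)$ are
empty. This graph has two properties.
\begin{itemize}
\item[(a)] The entries of every label add up to $1$.
\item[(b)] Every state other than $h$ has an outgoing edge with a nonnegative
label. The state $h$ has no outgoing edge, and $Z(h)=\emptyset$.
\end{itemize}
A \emph{run} of length $n$ is a path $q_0,\dots,q_n$ from the initial state
such that, for each $k\le n$, the sum $v_k$ of its first $k$ labels lies in
$\Nat^3$. The run is \emph{honest} if $v_k(j)=0$ for all $k$ and all
$j\in Z(q_k)$. Thus the machine halts from $(0,0)$ if and only if some honest
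run ends in $h$. By~(a), the entries of $v_k$ add up to $k$ in every run,
honest or not.

\section{Local Properties of Reachability Graphs}\label{sec:local}

\subsection{A direct proof of undecidability for $\FO(\to)$}\label{sec:main}

A net can follow a run, but it cannot enforce honesty. We give it two optional
activities instead. When it sees a token in a counter that ought to be zero, it
may raise a \emph{flag}. Between two steps, it may also \emph{score} one point
for each token in the other counters. An honest run of length $n$ can score
$0+1+\dots+(n-1)$ and cannot raise the flag. A dishonest one can raise the flag
and must score less. To prevent a token from scoring twice between two steps,
we use two colours. The control token changes colour at each step, and a
counter token scores by being painted in the current colour.

\medskip
\noindent\emph{Construction.}
For each colour $\eps\in\{0,1\}$, the net $N$ has a \emph{control place}
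$q^\eps$ for each state $q$ and \emph{counter places}
$c_1^\eps,c_2^\eps,c_3^\eps$. It also has a score place $s$ and a flag place
$f$. The initial marking is $q_0^0$. For $w\in\Nat^3$ let
$w\cdot c^\eps=\sum_j w(j)\,c_j^\eps$, and let $u^+,u^-\in\Nat^3$ be the
positive and negative parts of $u\in\mathbb Z^3$. The transitions are, for all
colours $\eps$ and $\delta$:
\[
\begin{array}{l@{\qquad}r@{\ \gives\ }l@{\qquad}l}
\textit{step} & q^\eps+u^-\!\cdot c^\eps & r^{1-\eps}+u^+\!\cdot c^\eps
  & \text{for each edge } q\xrightarrow{u}r,\\[3pt]
\textit{paint} & q^\eps+c_j^{1-\eps} & q^\eps+c_j^{\eps}+s
  & \text{for } q\ne h \text{ and } j\notin Z(q),\\[3pt]
\textit{flag} & q^\eps+c_j^{\delta} & q^\eps+c_j^{\delta}+f
  & \text{for } j\in Z(q),\\[3pt]
\textit{loop} & f & f, &\\[3pt]
\textit{drop} & f & 0. &
\end{array}
\]

A reachable marking $M$ has exactly one control token, which gives its
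\emph{state}. The \emph{value} of counter $j$ is $M(c_j^0)+M(c_j^1)$. Only steps
change the control place or the values, and they do so along an edge. So a
firing sequence with $n$ steps \emph{traces} a run of length $n$. Its steps cut
it into \emph{rounds} $0,\dots,n$, possibly empty. Throughout round $k$, the
control token is on $q_k^\eps$ with $\eps=k\bmod 2$, the counters have values
$v_k$, and hence there are exactly $k$ counter tokens.

By~(b), the deadlocks are the reachable markings in state $h$ with $f$ empty.
Call a deadlock $M$ a \emph{certificate} if $M+f$ is not reachable.

\begin{lemma}\label{lem:key}\leavevmode
\begin{enumerate}
\item[\rm(1)] If a firing sequence leading to $M$ traces a dishonest run, then
$M+f$ is reachable.
\item[\rm(2)] Every honest run ending in $h$ is traced by a firing sequence
that leads to a certificate.
\end{enumerate}
Hence $N$ has a certificate if and only if the machine halts from $(0,0)$.
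\end{lemma}

\begin{proof}
(1) In some round $k$, a counter $j\in Z(q_k)$ holds a token. Insert a
\textit{flag} there. The rest of the sequence can still be fired, and it leads
to $M+f$.

(2) Let the run have length $n$. In each round $k<n$, paint all $k$ counter
tokens and then take the next step of the run. This is possible by induction on
$k$. At the start of the round, all counter tokens have the colour opposite to
that of the control token, and by honesty none of them is in a counter of
$Z(q_k)$. Once they are painted, the step is enabled, and it makes the colours
opposite again. We arrive at a deadlock $M$ with $n$ counter tokens and
\[
M(s)=0+1+\dots+(n-1).
\]

Suppose that some firing sequence leads to $M+f$. It ends with $n$ counter
tokens, so it traces a run $q'_0,\dots,q'_n=h$ of length $n$, with values
$v'_0,\dots,v'_n$. Nothing is painted in round $n$. In round $k<n$, each
\textit{paint} decreases the number of tokens of the opposite colour in a
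counter outside $Z(q'_k)$, and nothing increases this number during the round.
So round $k$ scores at most
\[
k-\sum_{j\in Z(q'_k)}v'_k(j).
\]
Since $f$ is marked at the end, a \textit{flag} fires in some round $k$. We have
$k<n$ because $Z(h)=\emptyset$, and in that round the subtracted sum is
positive. The total score is therefore less than $M(s)$, a contradiction.

Finally, by~(1), a firing sequence leading to a certificate traces an honest
run, which ends in $h$. Together with~(2), this gives the last assertion.
\end{proof}

\begin{theorem}\label{thm:main}
For the fixed two-variable sentence $\varphi\in\FO(\to)$ of~\eqref{eq:phi}, it
is undecidable whether a given Petri net $N$ satisfies $G(N)\models\varphi$.
\end{theorem}

\begin{proof}
In the net constructed above, \textit{loop} is the only transition with no
effect, so a marking has a self-loop exactly when it marks $f$. A deadlock $M$
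does not mark $f$, and only \textit{drop} decreases $f$. So the only possible
predecessor of $M$ with a self-loop is $M+f$, and it is one whenever it is
reachable. Thus $\varphi$ fails exactly when $N$ has a certificate. By
Lemma~\ref{lem:key}, this happens exactly when the machine halts from $(0,0)$,
which is undecidable by Theorem~\ref{thm:minsky}.
\end{proof}

One quantifier would not suffice, since the one-variable fragment is decidable
\cite[Proposition~3.5]{DDMM}. The result from which~\cite{DDMM} starts is now a
consequence of the same lemma.

\begin{corollary}[Rabin, Hack]\label{cor:hack}
Inclusion and equality of reachability sets of Petri nets are undecidable.
\end{corollary}

\begin{proof}
Add the transitions $h^\eps\gives h^\eps+f$ to $N$. If the machine halts, they
lead from a certificate out of $\Reach(N)$. If it does not, every run ending in
$h$ is dishonest, so $\Reach(N)$ is closed under them by
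Lemma~\ref{lem:key}(1). Hence the reachability set of the new net is included
in $\Reach(N)$, or equivalently equal to it, if and only if the machine does
not halt.
\end{proof}

\subsection{Robustness of the construction}\label{sec:variants}

The sentence $\varphi$ has no negation, so Theorem~\ref{thm:main} already
covers the positive fragment. For the other fragments, we give the deadlocks a
uniform neighbourhood. Let $N'$ be $N$ with a new state $d$, that is, control
places $d^0,d^1$, and the \textit{exit} transitions $h^\eps\gives d^\eps$. For a
marking $M$ in state $h$, let $\overline M$ be the result of firing
\textit{exit}.

\begin{lemma}\label{lem:local}
The deadlocks of $N'$ are the markings $\overline M$ with $M$ a deadlock of
$N$. If $M$ is a certificate, it is the only predecessor of $\overline M$.
Otherwise $\overline M$ has exactly two predecessors, $M$ and $\overline M+f$.
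All edges leaving these markings are shown in Figure~\ref{fig:local}.
\end{lemma}

\begin{proof}
After \textit{exit}, only \textit{loop} and \textit{drop} can fire, and both
commute with \textit{exit}. So $\Reach(N')$ consists of $\Reach(N)$ and the
markings $\overline M$ with $M\in\Reach(N)$ in state $h$. In particular,
$\overline M+f$ is reachable if and only if $M+f$ is. The deadlocks are the
reachable markings in state $d$ with $f$ empty, and only \textit{exit} and
\textit{drop} can lead to them. Finally, if $M$ is a deadlock of $N$, then $M$
enables only \textit{exit}, and $\overline M+f$ enables only \textit{loop} and
\textit{drop}.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\node (a) at (0,0) {$M$};
\node (b) at (3,0) {$\overline M$};
\node (c) at (6.3,0) {$\overline M+f$};
\draw[->] (a) -- node[above] {\small\textit{exit}} (b);
\draw[->,dashed] (c) -- node[above] {\small\textit{drop}} (b);
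\draw[->,dashed] (c) to[loop right] node[right] {\small\textit{loop}} (c);
\end{tikzpicture}
\caption{A deadlock of $N'$. The marking $\overline M+f$ and the dashed edges
are absent exactly when $M$ is a certificate.}\label{fig:local}
\end{figure}

Following~\cite{DDMM}, a sentence is \emph{forward} if in each atom $x\to y$
the variable $x$ is bound before $y$. The \emph{undirected} edge relation
$\lambda(x,y)$ is $x\to y\vee y\to x$. The modalities $\Diamond$ and
$\Diamond^{-1}$ mean ``at some successor'' and ``at some predecessor'', and a
modal formula holds \emph{globally} if it holds at every reachable marking.

\begin{proposition}\label{prop:fragments}
For each of the following fixed formulae, it is undecidable whether it holds in
the reachability graph of a given Petri net:
\begin{enumerate}
\item[\rm(1)] the modal formula
$\Diamond\top\vee\Diamond^{-1}\Diamond\Diamond\top$, read globally;
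\item[\rm(2)] the forward sentence
$\forall x\,\exists y\,\forall z\,\exists u\,\exists v\,
\bigl(x\to z\Rightarrow(z\to u\vee(y\to z\wedge y\to u\wedge u\to v))\bigr)$;
\item[\rm(3)] the undirected sentence
$\forall x\,\exists y\,(\lambda(x,y)\wedge\lambda(y,y))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Formula (1) says that every deadlock has a predecessor from which a path of two
edges starts. By Lemma~\ref{lem:local}, it holds in $G(N')$ exactly when $N$
has no certificate. Sentence (2) says the same thing in $G(N')$, because there
every deadlock has a predecessor and no marking has two deadlocks as
successors.

For (3), let $N''$ be $N'$ with the transitions $q^\eps\gives q^\eps$ added for
all states $q\notin\{h,d\}$. The markings still lacking a self-loop are $M$ and
$\overline M$, for the deadlocks $M$ of $N$. Such an $M$ is not initial, so it
is entered by a \textit{step} or a \textit{drop}, in both cases from a marking
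with a self-loop. By Lemma~\ref{lem:local}, $\overline M$ has a neighbour with a
self-loop exactly when $M$ is not a certificate. So (3) holds in $G(N'')$
exactly when $N$ has no certificate.
\end{proof}

\subsection{Fixing the net}\label{sec:fixed}

To fix the net, we let it guess the input of the machine and display that input
as the length of a path.

\begin{proposition}\label{prop:fixed}
There is a Petri net $N_U$ for which it is undecidable whether a given sentence
of $\FO(\to)$ holds in $G(N_U)$.
\end{proposition}

\begin{proof}
Take the graph of the machine $U$ of Theorem~\ref{thm:minsky}. Add a new initial
state, with empty $Z$, an edge to itself labelled $\unit_1$, and an edge
labelled $\unit_3$ to the old initial state. Properties (a) and (b) still hold.
Build $N$ from this graph, and let the steps for the new $\unit_1$-edge also put
a token on a new place $p$. No transition of $N$ reads $p$, so the proofs of
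Lemma~\ref{lem:key}(1),(2) and Lemma~\ref{lem:local} are unchanged. Hence $N$
has a certificate $M$ with $M(p)=m$ if and only if $U$ halts from $(m,0)$.

Let $N_U$ be $N'$ with one more control place $g$ and the transitions
$h^\eps\gives g$ and $g+p\gives g$. For $m\ge1$, one can write a sentence
$\psi_m\in\FO(\to)$ saying that there is an edge $x\to y$ such that
\begin{itemize}
\item[$\star$] $y$ is a deadlock and no predecessor of $y$ has a self-loop, and
\item[$\star$] some path of exactly $m+1$ edges leads from $x$ to a deadlock.
\end{itemize}
If $M$ is a certificate with $M(p)=m$, then $x=M$ and $y=\overline M$ satisfy
these conditions, using the path through $g$.

Conversely, let $x,y$ satisfy them. Then $x$ has no self-loop, so it does not
mark $f$. The deadlock $y$ is in state $d$ or $g$, so $x$ is in state $h$ or
$g$. In state $g$, the only successor of $x$ would be $y$, which excludes a
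path of $m+1\ge2$ edges. So $x$ is in state $h$ and is a deadlock of $N$. Its
two paths to deadlocks of $N_U$ have lengths $1$ and $x(p)+1$. Therefore
$x(p)=m$ and $y=\overline x$. As $\overline x+f$ would be a predecessor of $y$
with a self-loop, it is not reachable, and $x$ is a certificate.

Thus $G(N_U)\models\psi_m$ if and only if $U$ halts from $(m,0)$.
\end{proof}

\section{Reachability Predicates in Place of Edges}\label{sec:reach}

We return to the nets $N$ and $N'$ of Sections~\ref{sec:main}
and~\ref{sec:variants}. A \textit{step} increases the number of counter tokens,
a \textit{paint} increases the score, and no transition decreases either
quantity. So these two kinds of transition cannot be undone.

\begin{proposition}\label{prop:plus}
Let $\varphi^+\in\FO(\toplus)$ be $\varphi$ with $\to$ replaced by $\toplus$. It
is undecidable whether $\varphi^+$ holds in the reachability graph of a given
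Petri net.
\end{proposition}

\begin{proof}
We show that $\varphi^+$ and $\varphi$ agree on $G(N)$. Clearly $\varphi$
implies $\varphi^+$. Conversely, let $M$ be a deadlock with
$y\toplus y\toplus M$ for some $y$. The cycle through $y$ uses only
\textit{flag}, \textit{loop} and \textit{drop}, so it visits a marking that
marks $f$. Hence some firing sequence leading to $M$ contains a \textit{flag}.
Firing that \textit{flag} twice leads to $M+f$, a predecessor of $M$ with a
self-loop.
\end{proof}

The predicate $\tostar$ does not detect self-loops, so we use the two
predecessors in Figure~\ref{fig:local} instead. Write $x<y$ for
$x\tostar y\wedge\neg(y\tostar x)$.

\begin{proposition}\label{prop:star}
It is undecidable whether the following sentence of $\FO(\tostar)$ holds in the
reachability graph of a given Petri net:
\[
\forall x\,\forall y\,\exists z\;
\bigl(y<x\Rightarrow(x<z\ \vee\ (z<x\wedge\neg(z\tostar y)))\bigr).
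\]
\end{proposition}

\begin{proof}
We evaluate it in $G(N')$. If $x$ is not a deadlock, it enables a
\textit{step}, an \textit{exit}, or a \textit{drop} in state $d$. None of these
can be undone, so $x<z$ for some $z$.

Now let $x=\overline M$ be a deadlock, so that $x<z$ never holds. If $M$ is a
certificate, it is the only predecessor of $x$. Then every $z<x$ reaches $M$,
and the sentence fails for $y=M$. Otherwise, $M<x$ and $\overline M+f<x$, and
$x$ is the only marking reachable from both. So for every $y<x$, one of the two
serves as $z$. Thus the sentence holds exactly when $N$ has no certificate.
\end{proof}

\section{Concluding Remarks}

Table~\ref{tab:summary} lists the model-checking problems shown undecidable
here. All of them rest on Lemma~\ref{lem:key}.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
Language & Fixed & Net used & Result\\
\hline
$\FO(\to)$, positive, two variables & formula & $N$ & Theorem~\ref{thm:main}\\
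modal with converse, global & formula & $N'$ & Proposition~\ref{prop:fragments}(1)\\
$\FO(\to)$, forward & formula & $N'$ & Proposition~\ref{prop:fragments}(2)\\
$\FO(\lambda)$ & formula & $N''$ & Proposition~\ref{prop:fragments}(3)\\
$\FO(\to)$ & net & $N_U$ & Proposition~\ref{prop:fixed}\\
$\FO(\toplus)$ & formula & $N$ & Proposition~\ref{prop:plus}\\
$\FO(\tostar)$ & formula & $N'$ & Proposition~\ref{prop:star}
\end{tabular}
\caption{Undecidable problems on reachability graphs.}\label{tab:summary}
\end{table}

We have not revisited the decidability results of~\cite{DDMM}, nor its results
on semilinear reachability sets and on the graph of all markings. We have also
not tried to save places. The net $N$ has at most eight unbounded places,
whereas Jan\v{c}ar~\cite{Jancar} needs only five for the equality problem. It
would be interesting to know the least number of unbounded places for which the
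sentence $\varphi$ is undecidable.

\end{document}
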